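# Scenario optimization with convex constraints and a non-convex relaxation penalty: how far can the risk exceed the empirical violation?

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization with constraint relaxation, a violated constraint is usually charged in proportion to its slack. We ask how the shape of this charge affects generalization when the cost and the constraints are convex on a compact convex set of fixed dimension $d\ge2$. We answer the question for every nondecreasing, left-continuous, piecewise $C^2$ penalty that vanishes only at zero. Suppose that the global solution, with ties broken lexicographically, violates a fraction $\alpha$ of the $N$ scenarios, and let $N$ grow. If the penalty departs from convexity only by jumps, the worst-case risk is $\alpha$. If it has concave corners but no concave curvature, the worst-case risk is an explicit function of $\alpha$ with initial slope $1.902\ldots$ ($1.693\ldots$ if the penalty jumps at zero), whatever the number and size of the corners. If its second derivative is negative anywhere, the worst-case risk is 1. The upper bounds are finite-sample, distribution-free certificates that use the data only through the number of violations. The matching examples are planar and depend on $N$. For the capped linear penalty we also find the worst-case risk of strict local minimizers, whose initial slope is $2.678\ldots$.**

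## I. Introduction

The scenario approach [2], [3] builds a decision $x\in\mathcal X$ from $N$ independent observations $\delta_1,\dots,\delta_N$, called scenarios, with an unknown common distribution $\mathbb P$. A decision has a cost $c(x)$ and is meant to satisfy the uncertain constraint $f(x,\delta)\le0$. To trade one goal against the other, we consider the program

$$\min_{x\in\mathcal X,\ \xi_i\ge0}\ c(x)+\rho\sum_{i=1}^N\phi(\xi_i)\quad\text{subject to: } f(x,\delta_i)\le\xi_i,\ \ i=1,\dots,N, \tag{1}$$

and denote the $x$-part of its solution by $x_N^*$. The standard penalty is $\phi(t)=t$. It lets a few large slacks dominate the design, and so capped or smoothly saturating functions are often used in its place, both in classification [9] and in chance-constrained programming [10], [11].

The reliability of a decision is measured by its risk, while what the user observes is its number of violations:

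$$V(x)=\mathbb P\{\delta: f(x,\delta)>0\},\qquad q_N(x)=\#\{i: f(x,\delta_i)>0\}.$$

Garatti and Campi [1] bound $V(x_N^*)$ without any convexity assumption. Their theorem covers (1), because $\phi(\max\{f,0\})$ can be taken as the constraint function. The bound has the form $\epsilon(s_N^*)$, where the complexity $s_N^*$ counts the violated scenarios and the further scenarios needed to reproduce $x_N^*$; see [7], [8] for later developments. They also warn that $q_N(x_N^*)/N$ alone may badly underestimate the risk.

This suggests a question. *If $c$ and $f$ are convex, so that the penalty is the only source of non-convexity, how large can the underestimate be?* Two cases are known. For $\phi(t)=t$ it vanishes as $N$ grows in fixed dimension, provided that the constraints do not accumulate [4], [5]. For $\phi(t)=\mathbf 1_{t>0}$ it vanishes by the sampling-and-discarding theorem [6]. For other penalties the results of [1], [7], [8] do not decide the matter, since $s_N^*$ can be of order $N$ whether or not the solution overfits.

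One might expect the penalties between these two to behave equally well. We show that they do not, and we determine the worst case for every piecewise $C^2$ penalty. Jumps are harmless. Concave corners let the solution extract one bit from each violated scenario, which inflates the risk by a universal amount. Concave curvature removes every guarantee based on the number of violations. In particular, among the penalties $t^p$ with $0\le p\le1$, only the two endpoints are safe.

## II. Main results

We use the following assumptions. Measurability is taken for granted, and nothing is assumed about $\mathbb P$.

*Assumption 1:* $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex. The functions $c$ and $f(\cdot,\delta)$ are convex and continuous. The weight $\rho>0$ is chosen before seeing the data. ⋆

*Assumption 2:* $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and left-continuous, and it vanishes exactly at $0$. It is $C^2$ on $(0,\infty)$ except at finitely many points, near which $\phi'$ is bounded. ⋆

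Set $g_i(x)=\max\{f(x,\delta_i),0\}$. Program (1) minimizes the lower semicontinuous function

$$F(x)=c(x)+\rho\sum_{i=1}^N\phi(g_i(x)).$$

The *solution* of a program always means its lexicographically first minimizer.

A *concave corner* is a point $t>0$ at which $\phi$ is continuous and $\phi'(t-)>\phi'(t+)$. Every penalty belongs to exactly one of three classes.

- It is *curved* if $\phi''(t)<0$ at some point near which $\phi$ is $C^2$. Examples are $t^p$ with $0<p<1$, $\ln(1+t)$, and smoothed steps.
- It is *cornered* if it is not curved and has a concave corner. Examples are $\min\{t,1\}$ and $\min\{t^2,1\}$.
- It is *benign* otherwise. Examples are $t$, $t^2$, $\mathbf 1_{t>0}$, $\mathbf 1_{t>0}+t$, and finite staircases.

If $\phi$ is not curved, let $t_1<\dots<t_{m-1}$ be its jumps and concave corners in $(0,\infty)$, and put $t_0=0$, $t_m=\infty$. Then $\phi$ is convex on each of the $m$ *pieces* $I_j=(t_{j-1},t_j]\cap\mathbb R$.

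### A. A certificate based on the number of violations

Let $r_-=0.2319\ldots$ and $r_+=2.678\ldots$ be the two roots of $r-1-\ln r=\ln2$.

For benign $\phi$, define $v_\phi(\alpha)=\alpha$. For cornered $\phi$ and $\alpha\in[0,1)$, let $v_\phi(\alpha)$ be the root $v\in[\alpha,1)$ of

$$(1-\alpha)\ln\frac{1-\alpha}{1-v}-r(v-\alpha)=\alpha\ln2,\qquad r=\begin{cases}r_-,&\phi(0+)=0,\\0,&\phi(0+)>0,\end{cases} \tag{2}$$

and put $v_\phi(1)=1$. The left side of (2) vanishes at $v=\alpha$, has $v$-derivative at least $1-r$, and diverges as $v\to1$. Hence the root is unique and

$$v_\phi(\alpha)\le\Big(1+\frac{\ln2}{1-r}\Big)\alpha ,$$

with asymptotic equality as $\alpha\to0$. The factor is $1.902\ldots$ for $r=r_-$ and $1.693\ldots$ for $r=0$. The left side minus the right side of (2) decreases in $\alpha$, so $v_\phi$ is increasing.

Write $\alpha_N(x)=\min\{1,(q_N(x)+2d)/N\}$.

*Theorem 1:* Let Assumptions 1 and 2 hold, with $\phi$ benign or cornered. For $\beta\in(0,1)$ put

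$$\Gamma=\frac{(2d+1)\ln(LN^2)+\ln(1/\beta)}{N},$$

where the constant $L\ge4$, given in (6), depends only on $\phi$. With $\alpha^*=\alpha_N(x_N^*)$,

$$\mathbb P^N\Big\{V(x_N^*)>v_\phi(\alpha^*)+2\sqrt{\alpha^*\Gamma}+4\Gamma\Big\}\le\beta .\qquad\star$$

*Proof:* See Section III-B. ■

Evaluating this certificate requires no further solution of (1), and constraints are allowed to accumulate. For $\phi(t)=\min\{t,1\}$ one has $L=8$.

The number of corners does not appear in (2) for the following reason. An auxiliary convex program with a short description reveals the piece in which each slack lies, unless the slack is near a corner. In that case two pieces remain possible, but never more.

*Remark 1 (Integer variables):* The proof of Theorem 1 uses convexity only through Helly's theorem. If $k$ of the $d$ variables must be integer, the Helly number is $2^k(d-k+1)$ [15], [16]. Theorem 1 then holds with $d$ replaced by this number minus one. ⋆

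### B. Sharpness, and the failure of curved penalties

*Theorem 2:* Let $\phi$ satisfy Assumption 2 and let $\rho>0$. The problems below satisfy Assumption 1 with $d=2$ and have a linear cost.

(i) Suppose that $\phi$ is benign or cornered, $\alpha\in(0,1)$ and $0<v<v_\phi(\alpha)$. There are problems, one for each $N$, such that
$$\mathbb P^N\{q_N(x_N^*)\le\alpha N,\ V(x_N^*)\ge v\}\to1 .$$

(ii) Suppose that $\phi$ is curved. For every $N\ge2$ and $v\in(0,1)$ there is a problem such that
$$\mathbb P^N\{q_N(x_N^*)=1,\ V(x_N^*)\ge v\}\ge1/3 .\qquad\star$$

*Proof:* See Section III-C. ■

Thus $v_\phi$ cannot be lowered at any $\alpha\in(0,1)$. For a curved penalty, no nontrivial certificate with $\beta<1/3$ can depend only on $N$, $d$ and $q_N$ once a single constraint is violated. The examples do not rely on the tie-break rule.

*Remark 2 (Scope):* These are worst-case statements over all convex constraints, the class for which scenario bounds are usually stated. If the constraints are affine, or if $d=1$, the violation sets have finite VC dimension, and $q_N/N$ approaches $V$ uniformly for any penalty. ⋆

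### C. Local solutions

Non-convex programs are often solved only locally. Define

$$\mathrm{kl}(p,v)=p\ln\frac pv+(1-p)\ln\frac{1-p}{1-v}\quad\text{if } v>p,$$

and $\mathrm{kl}(p,v)=0$ otherwise.

*Theorem 3:* (i) In the setting of Theorem 1, with probability at least $1-\beta$, every strict local minimizer $x$ of $F$ satisfies
$$\mathrm{kl}(\alpha_N(x),V(x))\le\alpha_N(x)\ln m+\Gamma .$$
For $m=2$ this implies $V(x)\le r_+\alpha_N(x)+2\Gamma$.

(ii) Let $\phi(t)=t$ on $[0,1]$ and $\phi(t)=M$ for $t>1$, where $M\ge1$. Suppose that $0<\alpha<v<1$ and $\mathrm{kl}(\alpha,v)<\alpha\ln2$. There are planar problems satisfying Assumption 1, one for each $N$, for which, with probability tending to 1, some strict local minimizer has $q_N(x)\le\alpha N$ and $V(x)=v$. ⋆

*Proof:* See Section III-D. ■

For the capped penalty ($M=1$), passing from global to local solutions raises the worst-case factor from $1.90$ to $2.68$. For $M>1$ the penalty is benign, and the factor rises from $1$ to $2.68$. Jumps are therefore harmless only for global solutions. We do not claim that part (i) is sharp for other penalties.

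## III. Proofs

### A. Preliminaries

A solution is unchanged if we add a constraint that it satisfies, or add to the objective a nonnegative term that vanishes at it. We use this without further mention. We also use the standard facts

$$\mathrm{kl}(p,v)=\sup_{\theta\ge0}\{-\theta p-\ln(1-v+ve^{-\theta})\}, \tag{3}$$

$$\mathrm{kl}(p,v)\le s\ \Longrightarrow\ v\le p+\sqrt{2ps}+2s, \tag{4}$$

and, for $b_{n,u}(k)=\binom nku^k(1-u)^{n-k}$ with $k\le nu$,

$$(n+1)^{-1}e^{-n\,\mathrm{kl}(k/n,u)}\le b_{n,u}(k)\le e^{-n\,\mathrm{kl}(k/n,u)}. \tag{5}$$

The first lemma is the Helly argument of [2].

*Lemma 1:* Let $x$ be the solution of $\min_{\mathcal X}H$ subject to $g_i\le\tau_i$, $i=1,\dots,N$, where $H$ is convex and continuous and $\tau_i\in[0,\infty]$. Then some list of $d$ of these constraints, with repetitions allowed, gives the same solution. ⋆

*Proof:* The set of $y\in\mathcal X$ for which $(H(y),y)$ lexicographically precedes $(H(x),x)$ is convex. Its intersection with all the constraint sets is empty. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. The first set is among them, since all the others contain $x$. ■

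For the second lemma, fix a nonempty compact $\mathcal X'\subseteq\mathcal X$, a continuous function $H$, and continuous functions $h_1,\dots,h_\ell\ge0$ that vanish at 0. Draw $n\ge1$ independent scenarios from a distribution $Q$. Call $S\subseteq\{1,\dots,n\}$, with labels $\lambda_i\in\{1,\dots,\ell\}$ for $i\in S$, *closed* if the solution of

$$\min_{\mathcal X'}\ H+\sum_{i\in S}h_{\lambda_i}(g_i)$$

violates exactly the scenarios in $S$. Let $V_S$ be the risk of that solution under $Q$. The following is a labeled version of the wait-and-judge moment argument [3].

*Lemma 2:* For $t>0$, with probability at least $1-n(n+1)e^{-t}$, every closed labeled set satisfies
$$n\,\mathrm{kl}(|S|/n,V_S)\le|S|\ln\ell+t.\qquad\star$$

*Proof:* Extend the labels of a closed set to all scenarios in any way. The program with all $n$ terms has the same solution, which determines $S$. Distinct closed labeled sets therefore have no common extension. Consequently at most $\ell^k$ of them have size $k$, at any sample size.

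Fix $k<n$. For $S=\{1,\dots,k\}$, let $\mu(dv)$ be the probability that the solution violates all of $S$ and $V_S\in dv$, summed over the labelings. Taking the expected number of closed labeled sets in a sample of size $n'\ge k$ gives
$$\binom{n'}k\int(1-v)^{n'-k}\mu(dv)\le\ell^k.$$
Let $u\in(k/n,1)$ solve $n\,\mathrm{kl}(k/n,u)=k\ln\ell+t$, and take $n'=\lfloor k/u\rfloor\in[k,n]$. The probability that some closed set of size $k$ has $V_S\ge u$ is at most
$$\binom nk(1-u)^{n-n'}\int(1-v)^{n'-k}\mu(dv)\le\ell^k\frac{b_{n,u}(k)}{b_{n',u}(k)}.$$
Since $k$ is a mode of $b_{n',u}$, the denominator is at least $1/(n+1)$. By (5), the right side is at most $(n+1)e^{-t}$. Sum over $k<n$; the case $k=n$ is trivial. ■

### B. Proof of Theorem 1

*Step 1: convex pieces.* Let $\phi_j$ equal $0$ on $[0,t_{j-1}]$ and $\phi-\phi(t_{j-1}+)$ on $I_j$. If $j<m$, continue it linearly beyond $t_j$ with slope $\phi'(t_j-)$. Each $\phi_j$ is continuous, convex and nondecreasing. For $t\le t_j$ we have $\phi(t)\le\phi_j(t)+\phi(t_{j-1}+)$, with equality on $I_j$.

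Give the label $j$ to slacks in $I_j$, and the label 1 to the slack 0. Put $\psi=\phi-\phi_m$. This function equals $\phi$ on $[0,t_{m-1}]$ and the constant $\phi(t_{m-1}+)$ beyond.

Let $Y_0=\{0\}$ and let $Y_j$ be the closure of $\psi(I_j)$. These intervals are ordered, and $Y_j$ touches $Y_{j+1}$ exactly when $\phi$ is continuous at $t_j$. Also, $Y_j$ cannot touch $Y_{j+2}$. Otherwise $\phi$ would be constant on $I_{j+1}$ and continuous at $t_{j+1}$, which would then be neither a jump nor a concave corner.

Let $\gamma$ be the least positive distance between two of the $Y_j$, with $\gamma=1$ if there is none. Set

$$\eta=\frac{\gamma}{3N},\qquad L=m+3+\frac{3\phi(t_{m-1}+)}{\gamma}. \tag{6}$$

An interval of length less than $\gamma$ can meet two of the $Y_j$ only if they touch. Hence, for given $t'$, the slacks $t$ with $|\psi(t)-\psi(t')|\le\gamma/3$ have two properties.

(a) They carry at most two labels, and only one if $\phi$ is benign.

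(b) If $t'=0$, they all have label 1. If also $\phi(0+)>0$, they all equal 0.

Let $\mathcal T$ consist of $t_0,\dots,t_m$ and the thresholds $\sup\{t:\psi(t)\le k\eta\}$, $k=0,1,\dots$. Then $|\mathcal T|\le LN$.

*Step 2: two convex programs.* Write $x^*=x_N^*$ and $\xi_i=g_i(x^*)$. Let $S=\{i:\xi_i>0\}$, and let $\lambda_i$ be the label of $\xi_i$. Consider

$$\min\ c+\rho\sum_{i\in S}\phi_{\lambda_i}(g_i)\quad\text{subject to: } g_i\le t_{\lambda_i}\ (i\in S),\quad g_i\le0\ (i\notin S). \tag{7}$$

Up to a constant, its objective majorizes $F$ on the feasible set, with equality at $x^*$. Thus $x^*$ is the solution of (7).

Next, put $\tau_i=0$ for $i\notin S$, and $\tau_i=\sup\{t:\psi(t)\le\eta\lceil\psi(\xi_i)/\eta\rceil\}$ for $i\in S$. Let $\bar x$ be the solution of

$$\min\ C:=c+\rho\sum_{i=1}^N\phi_m(g_i)\quad\text{subject to: } g_i\le\tau_i,\ \ i=1,\dots,N.$$

Since $x^*$ is feasible, $C(\bar x)\le C(x^*)$. On the other hand, $F=C+\rho\sum_i\psi(g_i)$ and $F(\bar x)\ge F(x^*)$. The numbers $\psi(g_i(\bar x))-\psi(\xi_i)$ therefore have a nonnegative sum. Each is at most $\eta$, by left-continuity of $\psi$. It follows that

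$$|\psi(g_i(\bar x))-\psi(\xi_i)|\le N\eta=\gamma/3\quad\text{for all } i. \tag{8}$$

Let $\bar S\subseteq S$ be the set violated by $\bar x$. Then $\bar x$ is also the solution of

$$\min\ c+\rho\sum_{i\in\bar S}\phi_m(g_i)\quad\text{subject to: } g_i\le\tau_i\ (i\in\bar S),\quad g_i\le0\ (i\notin\bar S). \tag{9}$$

Apply Lemma 1 to (9) and (7). We obtain two lists, each of $d$ pairs in $\{1,\dots,N\}\times\mathcal T$, which together we call the *description*. There are at most $(LN^2)^{2d}$ possible descriptions. Let $\mathcal X_1,\mathcal X_2$ be the feasible sets of the two lists, let $B$ be the set of indices they use, and put $J=B\cup\bar S$. With $\ell=1$, the following statements hold.

(I) Among the scenarios outside $B$, the set $J\setminus B$ is closed for the data $\mathcal X_1$, $H=c+\rho\sum_{i\in B}\phi_m(g_i)$, $h_1=\rho\phi_m$. Its solution is $\bar x$.

(II) Among the scenarios outside $J$, the set $S\setminus J$ is closed for the data $\mathcal X_2$, $H=c+\rho\sum_{i\in J}\phi_{\lambda_i}(g_i)$, $h_1=\rho\phi_1$. Its solution is $x^*$.

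In (II) we used (8) and (b), which give $\lambda_i=1$ outside $\bar S$.

*Step 3: probability.* Fix a possible description and condition on the scenarios in $B$. We may ignore outcomes for which $\mathcal X_1$ or $\mathcal X_2$ is empty. Apply Lemma 2 to the data in (I), with $t=N\Gamma$.

Now fix $J\supseteq B$ with $|J|<N$, and let $\mathcal E_J$ be the event that $J\setminus B$ is closed for those data. These events are disjoint as $J$ varies. The corresponding solution $\bar x$ depends only on the scenarios in $J$, and $\mathcal E_J$ asks of each other scenario only that it be satisfied at $\bar x$. Conditionally on $\mathcal E_J$ and on the scenarios in $J$, the others are therefore independent with distribution
$$Q=\mathbb P(\,\cdot\mid f(\bar x,\cdot)\le0).$$

By (a), at most $2^{|J|}$ labelings of $J$ are compatible with (8), and these are determined by the scenarios in $J$. For each of them apply Lemma 2 to the data in (II), with $t=|J|\ln2+N\Gamma$. In the benign case there is at most one labeling, and we take $t=N\Gamma$.

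Summed over descriptions, the total failure probability is at most
$$2N(N+1)(LN^2)^{2d}e^{-N\Gamma}\le\beta.$$

*Step 4: conclusion.* Suppose that no failure occurs. We may assume $\alpha^*<1$. For the actual description, put
$$a=|J|/N,\qquad b=|J\cup S|/N\le\alpha^*,\qquad u=Q\{f(x^*,\delta)>0\}.$$
From (I) and (4), $V(\bar x)\le a+\sqrt{2a\Gamma}+2\Gamma$. Moreover, $V(x^*)\le V(\bar x)+(1-V(\bar x))u$. With $W=a+(1-a)u$, this gives

$$V(x^*)\le W+\sqrt{2a\Gamma}+2\Gamma. \tag{10}$$

If $\phi$ is benign, (II) and (4) give $W\le b+\sqrt{2(b-a)\Gamma}+2\Gamma$. The two square roots sum to at most $2\sqrt{b\Gamma}$, which proves the claim.

Let $\phi$ be cornered. If $W\le b$, then (10) suffices. Otherwise (II) gives $(1-a)\,\mathrm{kl}\big(\tfrac{b-a}{1-a},u\big)\le a\ln2+\Gamma$, that is,

$$(b-a)\ln\frac{2(b-a)}{W-a}+(1-b)\ln\frac{1-b}{1-W}\le b\ln2+\Gamma. \tag{11}$$

The first term is at least $-r(W-b)$. Indeed, if $\phi(0+)>0$, then $S=\bar S$ by (b), so the term is zero. If $\phi(0+)=0$, apply

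$$y\ln(2y)+r_-(1-y)\ge0\qquad(y\ge0) \tag{12}$$

with $y=(b-a)/(W-a)$. Inequality (12) holds because its left side is convex and vanishes, together with its derivative, at $y=r_-$.

Comparing (11) with (2) now gives $W\le v_\phi(b)+\Gamma/(1-r)\le v_\phi(\alpha^*)+2\Gamma$. Substitution in (10) completes the proof. □

### C. Proof of Theorem 2

Write $x=(z,w)$ and take $c(x)=\rho w$. In the two main constructions, *steering* scenarios create many exactly tied minimizers, and *testing* scenarios are violated at a random subset of them. The latter device is familiar from lower bounds for empirical risk minimization [12]. The work lies in producing the ties.

*Curved penalties.* Choose distinct $z_1,\dots,z_n>0$ in an interval where $\phi$ is strictly concave. Let $\mathcal X$ be the polygon with vertices $p_k=(z_k,-\phi(z_k))$. On $\mathcal X$, the function $w+\phi(z)$ is nonnegative and vanishes only at the vertices. Choose affine functions $A_k$ that are positive at $p_k$ and negative at the other vertices.

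With probability $1/N$ a scenario is steering, with $f=z$. Otherwise $f=\max\{-1,\max_{k\in\Theta}A_k\}$, where $\Theta$ contains each index independently with probability $v$. Every vertex has risk at least $v$.

Exactly one steering scenario is drawn with probability $(1-1/N)^{N-1}\ge1/e$. Given this event, some vertex satisfies all the other scenarios with probability tending to 1 as $n\to\infty$. In that case the minimizers of $F$ are exactly these vertices. A large $n$ proves (ii).

*Benign penalties.* Let $f$ be independent of $x$ and positive with probability $v<\alpha$. The law of large numbers gives (i).

*Cornered penalties.* Fix a concave corner $t^*$ and a small interval $U\subset(0,\infty)$ around it, on which $\phi$ is $C^2$ away from $t^*$. By convexity of the two pieces, we can choose $U$ so that $\phi$ is locally constant wherever $\phi'$ vanishes in $U\setminus\{t^*\}$. Let $K$ be a Lipschitz constant of $\phi$ on $U$ and on $I_1$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$.

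The next lemma splits one quadratic minimum into two.

*Lemma 3:* For every $\epsilon>0$ there is a function $\chi$, supported in $[-\epsilon,\epsilon]$ and of arbitrarily small $C^2$ norm, such that
$$\Psi(y)=y^2/2+\phi(t^*+\chi(y))$$
has exactly two global minimizers, both in $(-\epsilon,\epsilon)$. Near each of them, $\Psi$ is a quadratic polynomial with positive curvature. If one of them is 0, then $\Psi(y)-y^2/2$ is constant near 0. ⋆

*Proof:* Start with $\chi(y)=s(y_0-y)\vartheta(y/\epsilon)$, where $s>0$ is small and $y_0\in[0,sK]$. Its $C^2$ norm is $O(s)$, so all global minimizers lie in $|y|<\epsilon/2$. There,
$$\Psi'(y)=y-s\phi'(t^*+s(y_0-y))\qquad(y\ne y_0).$$
Thus $\Psi$ is strictly convex on each side of $y_0$. Its derivative jumps downward at $y_0$, which is therefore not a minimizer.

For $y_0=0$, $\Psi$ decreases on the left side. For $y_0=sK$, it increases on the right side. By continuity, some $y_0$ makes the minima on the two sides equal. This gives exactly two minimizers.

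Each minimizer $y_*$ satisfies $y_*=s\phi'(t^*+\chi(y_*))$ and $\Psi''(y_*)\ge1$. If $y_*=0$, then $\phi$ is locally constant, as required.

Otherwise $\phi$ is locally a $C^2$ diffeomorphism. Define $\tilde\chi$ near $y_*$ so that $y^2/2+\phi(t^*+\tilde\chi(y))$ is the second-order Taylor polynomial of $\Psi$ at $y_*$. The difference $\tilde\chi-\chi$ and its first two derivatives vanish at $y_*$. Hence adding $(\tilde\chi-\chi)\,\vartheta((y-y_*)/\epsilon')$ to $\chi$ is a change whose $C^2$ norm tends to zero with $\epsilon'$. For small $\epsilon'$ it preserves local strict convexity, the minimizer and the minimum value. □

*Lemma 4:* For every $T$ and every small $\Lambda>0$ there are functions $\chi_1,\dots,\chi_T$, of $C^2$ norm at most $\Lambda$, such that for every $R\subseteq\{1,\dots,T\}$ the function
$$\Phi_R(z)=z^2/2+\sum_{j\in R}\phi(t^*+\chi_j(z))$$
has exactly $2^{|R|}$ global minimizers on $[-1,1]$. ⋆

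*Proof:* Let $\mathcal M_R$ be the set of minimizers and $\mathcal M=\bigcup_R\mathcal M_R$. We use induction on $T$ with a stronger hypothesis: each $Z\in\mathcal M$ is interior and has a number $\pi_Z>0$ such that
$$\Phi_R(z)=\min\Phi_R+\pi_Z(z-Z)^2/2\quad\text{near } Z,\text{ whenever } Z\in\mathcal M_R.$$
This is clear for $T=0$.

For the next step, choose $\epsilon$ so that the intervals $\sqrt{\pi_Z}\,|z-Z|\le\epsilon$ are disjoint and interior, and the displayed identities hold on them. With $\chi$ from Lemma 3, put
$$\chi_{T+1}(z)=\sum_{Z\in\mathcal M}\chi\big(\sqrt{\pi_Z}(z-Z)\big).$$
If $\chi$ is small enough, the norm bound holds, and all minimizers of $\Phi_{R\cup\{T+1\}}$ lie in the intervals around $\mathcal M_R$. On each such interval this function equals $\min\Phi_R+\Psi(\sqrt{\pi_Z}(z-Z))$.

Every point of $\mathcal M_R$ therefore splits into two, and all the resulting values agree. The new curvatures do not depend on $R$. A new point coincides with an old one only when $y_*=0$, and then the curvature is unchanged. □

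We now lift these functions to the plane. Let

$$\mathcal X=\{(z,w):z^2/2\le w\le1/2\},\qquad G(x)=w-z^2/2\ge0. \tag{13}$$

If $|\chi''|\le\Lambda$, then $\chi(z)-\Lambda G(x)$ is convex. Apply Lemma 4 with $T=N^3$ and with $\Lambda$ so small that $NK\Lambda<1$, $\Lambda<t_1$ and $[t^*-2\Lambda,t^*+2\Lambda]\subset U$.

We may assume $v>\alpha$. For a number $a\in(0,\alpha)$ chosen below, put $u=(v-a)/(1-a)$.

- With probability $a$, a scenario is steering. It has a uniform type $j\in\{1,\dots,T\}$, and $f=t^*+\chi_j(z)-\Lambda G(x)$.
- Otherwise it is a set $\Theta$ that contains each $Z\in\mathcal M$ independently with probability $u$, and
$$f=\zeta\Big(2\sum_{Z\in\Theta}\vartheta\big((z-Z)/\epsilon\big)-1\Big)-\Lambda G(x).$$

Here $\epsilon$ makes the bumps disjoint, and $\zeta>0$ is small enough for the first term to have $C^2$ norm at most $\Lambda$. Each point $p_Z=(Z,Z^2/2)$, $Z\in\mathcal M$, has risk $a+(1-a)u=v$.

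With probability at least $1-1/N$ no steering type is repeated. Let $R$ be the set of types drawn, and let $n_Z$ count the testing scenarios that contain $Z$. Then $q_N(p_Z)=|R|+n_Z$.

*Case $\phi(0+)=0$.* Moving vertically down to the parabola changes $F/\rho$ by at most $-(1-NK\Lambda)G$. All minimizers thus lie on the parabola. There, $F/\rho$ is $\Phi_R$ plus a term between $0$ and $N\phi(\zeta)$, and this term equals $n_Z\phi(\zeta)$ within distance $\epsilon/2$ of $Z$. For small $\zeta$, uniformly over the finitely many $R$, the minimizers are exactly the $p_Z$ with $Z\in\mathcal M_R$ and least $n_Z$.

Choose $a=(\alpha-r_-v)/(1-r_-)$, which lies in $(0,\alpha)$ because $\alpha<v<2\alpha$. Then $(\alpha-a)/(v-a)=r_-$, the case of equality in (12). So $v<v_\phi(\alpha)$ is equivalent to
$$(1-a)\,\mathrm{kl}\Big(\frac{\alpha-a}{1-a},u\Big)<a\ln2.$$
Put $k=\lfloor\alpha N\rfloor-|R|$.

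*Case $\phi(0+)>0$.* By the same vertical comparison, the cost and the steering terms together are minimized exactly at the $p_Z$ with $Z\in\mathcal M_R$. If some of these points have $n_Z=0$, they are exactly the minimizers of $F$. By (2), we can choose $a<\alpha$ with $(1-a)\,\mathrm{kl}(0,u)<a\ln2$. Put $k=0$.

In both cases $|R|/N\to a$ in probability. Given $R$, the $2^{|R|}$ counts $n_Z$, $Z\in\mathcal M_R$, are independent $\mathrm{Bin}(N-|R|,u)$ variables. By (5) and the choice of $a$, the product $2^{|R|}\Pr\{n_Z\le k\}$ grows exponentially. With probability tending to 1, some count is therefore at most $k$. Then $q_N(x_N^*)\le\alpha N$ and $V(x_N^*)=v$. □

### D. Proof of Theorem 3

*Part (i).* Form program (7) from the slacks of a strict local minimizer $x$. By majorization, $x$ is a strict local minimizer of this convex program, and hence its solution.

Lemma 1 gives one of at most $(LN^2)^d$ lists. Let $B$ be its index set. The listed thresholds determine the labels on $B$. Among the scenarios outside $B$, the labeled set $S\setminus B$ is closed for the feasible set of the list, $H=c+\rho\sum_{i\in B}\phi_{\lambda_i}(g_i)$ and $h_j=\rho\phi_j$, $j=1,\dots,m$.

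We may assume $\alpha_N(x)<1$. Lemma 2 and a union bound over the lists give, with probability at least $1-\beta$,
$$n\,\mathrm{kl}(k/n,V(x))\le k\ln m+N\Gamma,\qquad n=N-|B|,\quad k=|S\setminus B|.$$
By (3), the left side does not increase when $k$ and $n$ are both raised by one, or when $k$ alone is raised. This proves the first claim.

For $m=2$, take $e^\theta=r_+$ in (3). This gives
$$(1-1/r_+)V(x)\le\alpha_N(x)\ln(2r_+)+\Gamma,$$
and the second claim follows from $\ln(2r_+)=r_+-1$.

*Part (ii): construction.* Use (13), $c=\rho w$ and $0<\Lambda<1/N$. For a binary word $\nu$ of length at most $T$, put $Z_\nu=\sum_j\nu_j\varepsilon^j$. Words $\omega$ of length $T$ are *leaves*, and $p_\omega=(Z_\omega,Z_\omega^2/2)$. For $\nu$ of length $j-1<T$, define
$$\chi_\nu(z)=\big(3\varepsilon^{2j}-\varepsilon^j(z-Z_\nu)\big)\,\vartheta\big(2(z-Z_\nu)/\varepsilon^{j-1}\big)-\varepsilon^{2j}.$$
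For small $\varepsilon$ we have $|\chi_\nu''|=O(\varepsilon)\le\Lambda$. Near leaves extending $\nu1$, the function $\chi_\nu$ has slope $-\varepsilon^j$ and values in $(0,1)$. Near leaves not extending $\nu$, it is negative.

The function $D_\omega=G+(z-Z_\omega)^2/2$ is affine and, on $\mathcal X$, vanishes only at $p_\omega$. Choose $A$ so large that $2-AD_\omega<0$ at all other leaves, for every $\omega$. Define the convex function
$$f_\nu=\max\Big\{\chi_\nu-\Lambda G,\ \max_{\omega\text{ extending }\nu0}(2-AD_\omega)\Big\}.$$

To draw a scenario, mark each word of length less than $T$ independently with probability $1-(1-v)^{1/T}$. Let $\Theta$ be the set of marked words with no marked proper prefix, and put $f=\max\{-1,\max_{\nu\in\Theta}f_\nu\}$. The point $p_\omega$ violates the scenario exactly when $\Theta$ contains a prefix of $\omega$, and it contains at most one. Hence $V(p_\omega)=v$.

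Call $\omega$ *admissible* if, whenever $\nu1$ is a prefix of $\omega$, exactly one sampled scenario contains $\nu$. Near an admissible $p_\omega$, these scenarios contribute the terms $\chi_\nu-\Lambda G$, and all others have constant penalty. Thus, locally,
$$F/\rho=\tfrac12(z-Z_\omega)^2+\Big(1-\Lambda\sum_j\omega_j\Big)G+\text{const}.$$
Since $\sum_j\omega_j\le N$, the point $p_\omega$ is a strict local minimizer.

*Part (ii): an admissible leaf with few violations.* Explore the admissible branches from the root. A branch takes 0-steps until it meets a word belonging to a scenario. If just one scenario is met, the branch splits into two, which evolve independently.

Rescale depth $T$ to time $h=-\ln(1-v)$, and let $T\to\infty$ with $N$ fixed. Simultaneous meetings have vanishing probability. The exploration converges in law to a binary tree in which an individual of generation $k$ lives for a time $E/(N-k)$, with independent standard exponential variables $E$. As $T$ may be chosen arbitrarily large for each $N$, it suffices to show that, with probability tending to 1, some individual of generation at most $\alpha N$ is born after time $h$. We use a block argument of the kind standard for branching random walks [13].

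Choose $v'\in(v,1)$ and $\theta>0$ with $\mathrm{kl}(\alpha,v')\le\alpha(\ln2-3\theta)$. For $s\in[0,\alpha]$, put
$$\kappa=v'/\alpha,\qquad y(s)=\frac{\kappa(1-s)}{1-\kappa s},\qquad I(s)=y(s)-1-\ln y(s).$$
Differentiation, together with convexity of the relative entropy, gives

$$\int_0^sI=\mathrm{kl}(s,\kappa s)\le s(\ln2-3\theta),\qquad\int_0^\alpha\frac{y(s)}{1-s}\,ds=-\ln(1-v')>h. \tag{14}$$

Choose $\sigma>0$ such that the last integral, taken over $[\sigma,\alpha]$, still exceeds $h$. Keep all individuals up to generation $\lceil\sigma N\rceil$. Then proceed in blocks of $\ell$ generations, without passing $\alpha N$. In the block starting at generation $k$, keep a lineage only if its $\ell$ exponential variables sum to at least $\ell y$, where $y=y(k/N)$.

This event has probability at least $e^{-\ell y}(\ell y)^{\ell-1}/(\ell-1)!$. By Stirling's formula, for a large fixed $\ell$ this is at least $e^{-\ell(I(k/N)+\theta)}$ in every block. Each survivor thus leaves an independent number of survivors, at most $2^\ell$, with mean at least $e^{\ell(\ln2-I(k/N)-\theta)}$.

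By Chebyshev's inequality, a population of size $P$ is multiplied by at least $e^{\ell(\ln2-I(k/N)-2\theta)}$, except with probability $O(1/P)$. While no exception has occurred, (14) shows that the population at generation $k$ is at least $e^{\theta k-O(1)}$. Since $k\ge\sigma N$, the probability of any exception tends to zero.

A final survivor is born no earlier than
$$\sum_{\text{blocks}}\frac{\ell\,y(k/N)}{N-k}\ \longrightarrow\ \int_\sigma^\alpha\frac{y(s)}{1-s}\,ds>h.\qquad\square$$

The branching process also explains why $1/r_-=4.311\ldots$ and $1/r_+=0.373\ldots$ are familiar numbers: they govern the height and the saturation level of random binary search trees [14].

## IV. Numerical example

The table lists limiting worst-case risks. The cornered rows come from (2), and the local row from $\mathrm{kl}(\alpha,v)=\alpha\ln2$.

| Empirical violation $\alpha$ | 1% | 5% | 10% | 20% |
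|---|---|---|---|---|
| Benign | 1% | 5% | 10% | 20% |
| Cornered, $\phi(0+)>0$ | 1.7% | 8.4% | 16.7% | 32.7% |
| Cornered, $\phi(0+)=0$ | 1.9% | 9.4% | 18.5% | 35.7% |
| $\min\{t,1\}$, strict local minimizers | 2.7% | 12.8% | 24.6% | 45.1% |
| Curved | 100% | 100% | 100% | 100% |

For a comparison with the certificate of [1], take $\mathcal X=[0,1]$, $c(x)=0.8x$, $f(x,\delta)=\delta-x$, $\rho=1/N$ and $\phi(t)=\min\{t,1\}$. Let $\delta=1$ with probability $0.9$ and $\delta=2$ otherwise. If $n_1$ scenarios equal 1, then
$$F(x)=0.8x+\frac{n_1}{N}(1-x)+\frac{N-n_1}{N}.$$
With probability tending to 1, the solution is $x_N^*=1$, whose risk is 10%.

Reproducing this solution with the same $\rho$ takes more than $0.8N$ satisfied scenarios, so $s_N^*/N\to0.9$. Since $\epsilon(k)\ge k/N$, the bound $\epsilon(s_N^*)$ is asymptotically at least 90%, whereas the bound of Theorem 1 tends to 18.5%. With the linear penalty, the corresponding figures are 80% and 10%.

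Neither certificate dominates the other. The one in [1] needs no convexity, does not depend on $d$, and remains valid for curved penalties. Theorem 2 shows that, for those penalties, information beyond the number of violations is indispensable.
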